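# Instrument Method for Causal Inference without a Graph or a Known Instrument

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variables (IVs) remove the bias caused by latent confounders, but choosing an IV and its conditioning set calls for a causal graph. Data-driven methods usually replace the graph with a promise that some variables are valid IVs. We determine exactly when neither a graph nor a promise is needed. The variables are finite-valued, the pretreatment covariates follow an arbitrary unknown graph with latent variables, and the latent variables do not modify the mean treatment effect. We attach to each causal structure an integer $\rho$, its instrument rank. For a binary treatment confounded with the outcome, and for almost all parameters, there are three cases. If $\rho=0$, the effect is not identifiable even with complete knowledge. If $\rho=1$, it is identifiable with that knowledge but not without it. If $\rho\ge2$, the observed distribution alone determines the effect, its modifiers, every conditional IV and every valid conditioning set. When no covariate is binary and the rest of the outcome equation is unrestricted, the middle case cannot occur, so complete causal knowledge adds nothing to identification. We give one estimator that is root-$N$ consistent in the third case and abstains in the other two. The results extend to treatments with several values.

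## 1 Introduction

The effect of a treatment $W$ on an outcome $Y$ often has to be estimated from observational data in which the two share unmeasured causes. The IV approach addresses this with a variable that is associated with $W$ and is related to $Y$ only through $W$. Few variables have this property outright. More acquire it after conditioning on suitable covariates, and these are called conditional IVs [Brito and Pearl, 2002].

Given the complete causal graph, a conditional IV and its conditioning set can be found efficiently [van der Zander et al., 2015]. That graph is rarely available. Cheng et al. [2022a] therefore asked whether the conditioning set of a given IV can be learned from data, and proposed reading it from a partial ancestral graph (PAG). A PAG does not always contain this information. Two graphs can have the same PAG and the same IV but no valid conditioning set in common (Example 1).

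Other methods look for agreement among several IV estimates [Kang et al., 2016; Silva and Shimizu, 2017; Cheng et al., 2022b]. Invalid IVs can also agree (Example 2), so these methods need further assumptions. This leaves a basic question. *If we know neither the graph, nor an IV, nor whether one exists, when do the data determine the effect?*

We answer this question for finite-valued variables with pretreatment covariates. We assume that latent variables do not modify the mean effect, a standard assumption in IV analysis [Wang and Tchetgen Tchetgen, 2018]. The treatment and covariate mechanisms are unrestricted. As with faithfulness, the guarantees hold outside a set of parameters of measure zero.

The paper makes three contributions.

- We give a necessary and sufficient condition for identifying the effect without causal knowledge (Theorem 1). Necessity holds against all procedures that use the observed distribution. Under the condition, all conditional IVs and their conditioning sets are recovered too (Corollary 1).
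- We show that, for a binary treatment, non-binary covariates and an otherwise unrestricted outcome equation, every effect identifiable with the complete graph is identifiable without it (Theorem 2).
- We give a single estimator that attains this limit and abstains when it should (Theorem 3).

## 2 Background

### 2.1 Graphical Notation and Definitions

Let $\mathcal G$ be a directed acyclic graph (DAG) over $\mathbf X\cup\mathbf U\cup\{W,Y\}$, where $\mathbf X$ contains the observed covariates and $\mathbf U$ the latent variables. Latent variables have no parents. Every DAG with latent variables can be put in this form, with at most one latent variable for each set of children [Evans, 2016].

The set $Pa(V)$ contains the observed and latent parents of $V$. Two observed nodes are *spouses*, written $V\leftrightarrow V'$, if they share a latent parent. A set of observed nodes is *connected* if any two of its members are joined by a chain of spouses inside the set. The maximal connected subsets of a set are its *districts*.

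A variable $V$ has $n_V\ge2$ values, and $n_{\mathbf A}=\prod_{V\in\mathbf A}n_V$. Functions of $\mathbf X$ are treated as vectors in $\mathbb R^{n_{\mathbf X}}$ and multiplied pointwise. A *cell* of $\mathbf M\subseteq\mathbf X$ is a joint value $m$ of $\mathbf M$, and $1_m$ is its indicator. The empty set has one cell.

### 2.2 Instrumental Variables

The covariates are pretreatment throughout: $Y$ is the only child of $W$, and $Y$ has no children. Let $\mathcal G_{\underline W}$ be $\mathcal G$ without the edge $W\to Y$.

**Definition 1 (Conditional IV).** A set $\mathbf Z\subseteq\mathbf X\setminus\{S\}$ *instrumentalizes* $S\in\mathbf X$ if (i) $S$ and $W$ are d-connected given $\mathbf Z$, and (ii) $S$ and $Y$ are d-separated given $\mathbf Z$ in $\mathcal G_{\underline W}$. If such a set exists, $S$ is a *conditional IV*.

## 3 Identifying a Causal Effect without Causal Knowledge

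### 3.1 Problem Setting

Fix the finite ranges of the observed variables, with $Y$ real-valued. Fix functions $f_1,\dots,f_d$ of $W$, with $d\ge1$, such that $1,f_1,\dots,f_d$ are linearly independent. A binary treatment has $d=1$ and $f_1(W)=W$. Taking $d=n_W-1$ allows any dose–response curve.

**Definition 2 (Structure).** A *structure* $\sigma$ consists of a DAG $\mathcal G$, a set $\mathbf M\subseteq\mathbf X$ of *effect modifiers*, and distinct sets $\mathbf A_1,\dots,\mathbf A_r$ with $\mathbf M\subseteq\mathbf A_i\subseteq\mathbf X\cup\mathbf U$ and $Pa(Y)=\{W\}\cup\bigcup_i\mathbf A_i$. It requires
$$
E[Y\mid Pa(Y)]=\sum_{j=1}^d\beta_j(\mathbf M)f_j(W)+\sum_{i=1}^r g_i(\mathbf A_i)\tag{1}
$$
for some functions $\beta_j$ and $g_i$. We call $\beta=(\beta_1,\dots,\beta_d)$ the *effect* and the second sum the *baseline*. The structure is *unrestricted* if $r=1$. It is *confounded* if each $\mathbf A_i$ contains a latent parent of $W$.

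An unrestricted structure is confounded exactly when $W\leftrightarrow Y$, as in Cheng et al. [2022a]. We allow $r>1$ so that an invalid IV with an additive direct effect on $Y$ is a structure in its own right. Otherwise this common violation could be dismissed as an event of measure zero.

We allow up to $2^{|\mathbf X|+2}$ latent variables, so there are finitely many structures. Each latent variable has $q$ values, for any fixed $q\ge(n_{\mathbf X}n_Wn_Y)^2$. Larger latent ranges produce no further observed distributions (Appendix A).

A *parameter* of $\sigma$ consists of positive conditional probability tables $\theta$ for $\mathbf U\cup\mathbf X\cup\{W\}$ and a positive table for $Y$ satisfying (1). The parameters form an open convex subset of an affine space. "Almost every" (a.e.) refers to Lebesgue measure on that space.

**Definition 3 (Identification).** A *rule* is a Borel map that takes a distribution of $(\mathbf X,W,Y)$ and either returns an effect, as a function of $\mathbf X$, or abstains. A rule is *sound* if, for a.e. parameter of every structure, it returns the true effect or abstains. In a structure $\sigma$, the effect is

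- *identifiable with complete knowledge* if some rule returns it for a.e. parameter of $\sigma$;
- *identifiable without knowledge* if some sound rule does so.

Appendix B contains the proofs for this section.

### 3.2 The Instrument Rank

For $\mathbf A\subseteq\mathbf X\cup\mathbf U$, define the vector space
$$
L_\theta(\mathbf A)=\{E[h(\mathbf A)\mid\mathbf X]: h\text{ is any real function}\}.
$$
The *treatment space* is $\mathcal T_\theta=L_\theta(Pa(W))$, and the *baseline space* is $\mathcal B_\theta=\sum_iL_\theta(\mathbf A_i)$. The latter is closed under multiplication by functions of $\mathbf M$.

The *reduced form* is $R=(p,\pi,\mu)$, where $p$ is the distribution of $\mathbf X$, $\pi_j=E[f_j(W)\mid\mathbf X]$ and $\mu=E[Y\mid\mathbf X]$. By (1),
$$
\pi_j\in\mathcal T_\theta,\qquad \mu-\sum_j\beta_j\pi_j\in\mathcal B_\theta.\tag{2}
$$

**Definition 4 (Instrument rank).** For a cell $m$ of $\mathbf M$, the *instrument rank* $\rho(\sigma)$ is the value taken for a.e. $\theta$ by
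$$
\dim(1_m\mathcal T_\theta+\mathcal B_\theta)-\dim\mathcal B_\theta .
$$

This value exists because both dimensions are ranks of matrices rational in $\theta$. It does not depend on $m$, because relabelling the values of covariates preserves the parameter space and acts transitively on cells.

The rank counts the directions in which the treatment can vary with the covariates but the baseline cannot. Conditional IVs supply such directions.

**Lemma 1.** *Let $S_1,\dots,S_k$ be distinct conditional IVs, each a parent or spouse of $W$. Then $\rho\ge\sum_i(n_{S_i}-1)$. If $\mathbf Z$ instrumentalizes $S_1$, and $\mathbf Z'\subseteq\mathbf Z\setminus\mathbf M$ consists of parents or spouses of $W$, then also $\rho\ge(n_{S_1}-1)n_{\mathbf Z'}$.*

Thus $\rho\ge2$ if there is one such IV with three values, or two with possibly different conditioning sets. One binary IV suffices if its conditioning set contains a parent of $W$ that does not modify the effect.

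### 3.3 Representing the Two Spaces in Observed Data

The spaces above are defined through latent tables, which cannot be recovered. Nevertheless, they depend on those tables only through the covariate distribution $p_\theta$.

**Lemma 2.** *For every $\mathcal G$ and $\mathbf A$ there is a matrix $\Gamma_{\mathbf A}(p)$, rational in $p$ and defined at every positive $p$, such that $L_\theta(\mathbf A)\subseteq\ker\Gamma_{\mathbf A}(p_\theta)$ for every $\theta$, with equality for a.e. $\theta$.*

Write $\mathcal T(p)=\ker\Gamma_{Pa(W)}(p)$ and $\mathcal B(p)=\sum_i\ker\Gamma_{\mathbf A_i}(p)$.

### 3.4 Determining the Effect and the Conditioning Sets

Let $\mathcal V(\sigma)$ be the Zariski closure of the reduced forms of $\sigma$, that is, the set defined by all polynomial equations they satisfy. Almost every reduced form determines $\mathcal V(\sigma)$, as the closure of least dimension that contains it. Many structures can share this closure. The next lemma shows when they must agree on the effect. Primes refer to $\sigma'$.

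**Lemma 3.** *Suppose that $\mathcal V(\sigma)=\mathcal V(\sigma')$ and $\rho(\sigma)>d$. Then $\rho(\sigma')>d$ and $\mathbf M=\mathbf M'$. Moreover, for a.e. parameter of $\sigma$, with reduced form $R=(p,\pi,\mu)$:*

*(a) $\mathcal T(p)=\mathcal T'(p)$ and $\mathcal B(p)=\mathcal B'(p)$;*

*(b) there is a Lipschitz function on a neighbourhood of $R$ that gives the effect of every parameter of $\sigma$ or $\sigma'$ whose reduced form lies in that neighbourhood.*

The idea is simplest for a constant effect and $d=1$. By (2), $\mu$ lies in $\mathcal B+\mathbb R\pi$. If $\rho\ge2$, this space moves as the treatment mechanism varies, and the part that does not move is exactly $\mathcal B$. A structure with the same closure must reproduce this motion, so it has the same baseline space.

For the converse, we must show that the joint distribution offers no help beyond the reduced form. This is where confounding is used.

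**Lemma 4.** *Let $\sigma$ be confounded and let $\mathbf A=\bigcup_i\mathbf A_i$. For a.e. $\theta$:*

*(a) if $h$ is a function of $(W,\mathbf M,Pa(W))$ with $E[h\mid\mathbf X]\in\mathcal B_\theta$, then some baseline $g$ satisfies $E[g\mid\mathbf X,W]=E[h\mid\mathbf X,W]$;*

*(b) if $h$ is a function of $(W,\mathbf A,Pa(W))$, then some function $h'$ of $(W,\mathbf A)$ satisfies $E[h'\mid\mathbf X,W]=E[h\mid\mathbf X,W]$.*

**Theorem 1.** *There is a single sound rule that returns the effect for a.e. parameter of every structure with $\rho>d$. For a confounded structure, the following classification is exact.*

1. *If $\rho<d$, the effect is not identifiable with complete knowledge. No rule returns it on a set of parameters of positive measure.*
2. *If $\rho=d$, the effect is identifiable with complete knowledge, but every sound rule abstains for a.e. parameter.*
3. *If $\rho>d$, the effect is identifiable without knowledge.*

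The three cases mirror the classical distinction between under-, exact and over-identification. Here, however, the instruments and moment conditions are not given in advance.

**Corollary 1.** *If $\mathcal V(\sigma)=\mathcal V(\sigma')$ and $\rho(\sigma)>d$, then for all $S$ and $\mathbf Z$, the set $\mathbf Z$ instrumentalizes $S$ in $\mathcal G$ if and only if it does so in $\mathcal G'$. Hence, when $\rho>d$, the observed distribution determines all conditional IVs and all their conditioning sets for a.e. parameter.*

For a binary treatment and an IV with at least three values that is a parent or spouse of $W$, Lemma 1 and Corollary 1 solve the problem of Cheng et al. [2022a] within model (1). The IV need not even be named.

### 3.5 When Complete Knowledge Is Redundant

By Theorem 1, causal knowledge matters only when $\rho=d$. The next lemma shows that the rank skips small positive values.

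**Lemma 5.** *If $\sigma$ is unrestricted and every covariate has at least $k$ values, then $\rho=0$ or $\rho\ge k-1$.*

**Theorem 2.** *Suppose that every covariate has at least $d+2$ values. In every unrestricted confounded structure, the effect is identifiable without knowledge if and only if it is identifiable with complete knowledge. If some covariate has exactly $d+1$ values, this equivalence fails for some unrestricted confounded structure.*

For a binary treatment, the equivalence therefore holds for all such structures exactly when no covariate is binary. It covers every identification strategy, including those that work when no conditional IV exists (Example 3).

### 3.6 The Proposed Estimator

Algorithm 1 turns the theory into the Least-Dimension IV estimator (*LDIV*). With the exact reduced form and $\varepsilon=0$, it is the rule of Theorem 1.

> **Algorithm 1: Least-Dimension IV estimator (*LDIV*)**
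>
> **Input:** an estimate $\hat R$ of the reduced form and a tolerance $\varepsilon\ge0$.
>
> 1. Keep the structures having a parameter whose reduced form is within $\varepsilon$ of $\hat R$. If there are none, abstain.
> 2. Among them, choose $\sigma'$ with the least $\dim\mathcal V(\sigma')$.
> 3. If $\rho(\sigma')\le d$, abstain.
> 4. Choose a parameter of $\sigma'$ whose reduced form minimizes the distance to $\hat R$ up to $\varepsilon^2$.
> 5. Return its effect $\hat\beta$, the set $\mathbf M'$, and the conditional IVs and conditioning sets of $\mathcal G'$.

**Theorem 3.** *Run LDIV on the empirical reduced form of $N$ independent observations, with $\varepsilon=N^{-1/3}$. For a.e. parameter of every structure, the following holds. If $\rho\le d$, it abstains with probability tending to one. If $\rho>d$, then with probability tending to one it returns the true modifiers, conditional IVs and conditioning sets, and $\hat\beta-\beta=O_P(N^{-1/2})$.*

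The dimensions and ranks in the algorithm are ranks of explicit matrices, and the fitting steps are semialgebraic problems. The algorithm is thus effective, but its search over structures is exhaustive and we make no claim of computational efficiency.

## 4 Examples

We illustrate the theory analytically and report no numerical experiments. In each example $W$ is binary, $W\to Y$, $W\leftrightarrow Y$, $\mathbf M=\emptyset$ and $r=1$. Each bi-directed edge has its own latent variable.

**Example 1 (One PAG, different conditioning sets).** Take $S\to V$, $S\to W$ and $V\to W$. Add $V\to Y$ to obtain one graph, or $V\leftrightarrow Y$ to obtain another. Neither implies any conditional independence among the observed variables, so they have the same PAG. Only $\{V\}$ instrumentalizes $S$ in the first, and only $\emptyset$ does in the second. Adding an observed common parent of all four variables gives the same conflict with nonempty sets.

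In the second graph $V$ is an ancestor of $Y$, so the possible-ancestor set in Theorem 1 of Cheng et al. [2022a] is not valid there. If $S$ has three values, both graphs have $\rho\ge2$ by Lemma 1, and *LDIV* finds the right set in each.

**Example 2 (Invalid IVs that agree).** Take $S_1\to V\leftarrow S_2$, $V\to W$ and $V\to Y$, with $V$ binary. Write $E[W\mid V]=a+bV$ and $E[g_1\mid V]=c+eV$. Used without conditioning, both $S_1$ and $S_2$ give the IV ratio $\beta+e/b$. A tetrad or over-identification test therefore accepts a wrong value. Here $\mathcal T_\theta$ and $\mathcal B_\theta$ both consist of the functions of $V$. Thus $\rho=0$ and *LDIV* abstains.

**Example 3 (No conditional IV).** Take $S\to W$, $S\to V_1\to V_2\to Y$ and $V_1\leftrightarrow Y$, with $n_S=3$. The variables $V_1$ and $V_2$ are adjacent to $Y$. Conditioning on either opens $S\to V_1\leftrightarrow Y$, and conditioning on neither leaves the directed path open. So there is no conditional IV.

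Now fix $v_2$ and map a function $h$ to $s\mapsto\sum_{v_1}P(v_1\mid s)h(s,v_1,v_2)$. This map sends $\mathcal B_\theta$ to constants, which is the Verma constraint [Tian and Pearl, 2002]. It leaves functions of $S$ unchanged. Hence $\rho\ge2$, and *LDIV* recovers the effect.

## 5 Related Work

The starting point of this paper is the problem of Cheng et al. [2022a]. Their later method searches for a pair of IVs with a generalized tetrad condition, assuming that such a pair exists [Cheng et al., 2022b]. Tests of agreement between IVs go back to Sargan [1958]. Majority and plurality rules turn agreement into identification by assuming that enough candidates are valid [Kang et al., 2016; Guo et al., 2018]. Theorem 1 does not assume that any candidate is valid.

A second line of work uses the form of the mechanisms. Silva and Shimizu [2017] study the limits of tetrad constraints and the help given by non-Gaussianity. Guo et al. [2026] test IV sets in additive models through independence conditions. Closest in aim are Tramontano et al. [2024], who characterize identifiability both with and without the graph when all mechanisms are linear with non-Gaussian noise. Our model restricts only the mean of the outcome, and it allows binary treatments and outcomes.

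Our proofs use the theorem of Evans [2018] on margins of discrete Bayesian networks, the parameterization of Evans and Richardson [2019], and the factorization of Tian and Pearl [2002]. The node sets in the proof of Lemma 5 express the dense connectivity of Shpitser et al. [2018]. The reduction of latent ranges follows Rosset et al. [2018]. That a smallest fitting model generically has the true algebraic closure is a familiar principle; Asiaee et al. [2026] give a recent version for linear Gaussian graphs. The new step is to determine when that closure fixes the causal effect.

## 6 Conclusion

We have characterized when a confounded effect can be identified with no graph and no known instrument: the instrument rank must exceed the dimension $d$ of the effect. The data then also reveal all conditional IVs and conditioning sets. For unrestricted structures whose covariates have at least $d+2$ values, complete causal knowledge gives no further identification.

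The results have limits. They concern finite-valued variables and pretreatment covariates. The exceptional sets have measure zero, but they may include models of interest, such as those with very few latent states. Consistency is pointwise in the parameter. The impossibility at $\rho=d$ requires soundness for additive baselines, and we have not classified that case for rules that need only be sound for unrestricted structures. Efficient search and continuous covariates are left for future work.

# Appendix

## A Background

**Generic ranks.** The Zariski closure of the image of an open convex set under a rational map is irreducible. This applies to $\mathcal V(\sigma)$ and to the closure $\mathcal V_X$ of $\{p_\theta\}$. A property is *generic* on an irreducible variety if it holds outside a proper algebraic subset. Such a subset has smaller dimension, and its preimage in the parameter space is null. In particular, the image of a set of full measure is Zariski dense.

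A family of subspaces built from kernels and column spaces of rational matrices has, generically, constant dimension and a rational basis. An inclusion between two such families is a rank condition, so it either holds generically or fails generically. If it holds on a Zariski dense set, it holds generically.

**Latent ranges.** Put $n=n_{\mathbf X}n_Wn_Y$. Take any model, with arbitrary latent ranges, and at most $n$ bounded functions $h_i$ of its variables, with $h_1=1$. Consider the numbers $E[h_i1\{(\mathbf X,W,Y)=o\}]$ for all $i$ and $o$.

Their vector is an average, over the values of any one latent variable, of vectors in an affine space of dimension less than $n^2$. By Carathéodory's theorem, that variable can be given a distribution on at most $n^2$ values without changing the vector. Do this for each latent variable in turn, and then split values into copies to obtain exactly $q$ values.

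Hence $q$ values suffice to reproduce every observed distribution. They also suffice to attain the largest possible dimension of a space $\{E[h(\mathbf A)\mid\mathbf X]\}_h$ or $\{E[h(\mathbf A)\mid\mathbf X,W]\}_h$. That dimension is then attained for a.e. $\theta$.

**Nested Markov models.** The *marginal model* of a DAG is the set of its observed distributions, with arbitrary latent ranges. Starting from a positive observed distribution, form kernels by repeating two operations:

- sum out a random node that has no child among the current random nodes;
- keep the factor of one district, computed as the product of its nodes' conditionals given their predecessors in a topological order.

The distribution belongs to the *nested model* if each resulting kernel depends only on its random nodes and their observed parents [Evans and Richardson, 2019, Section 3]. We use two results from Evans [2018, Sections 3 and 5 of the arXiv version].

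**(E1)** The marginal model is contained in the nested model and has the same dimension.

**(E2)** This dimension is $\sum_{\mathbf B}\prod_{V\in\mathbf B}(n_V-1)$. The sum is over the *parameterizing sets*. These are the nonempty observed sets $\mathbf B$ for which there is a connected set $\mathbf H$ such that $\mathbf B\subseteq\mathbf H\cup Pa(\mathbf H)$ and every node of $\mathbf H$ without a child in $\mathbf H$ belongs to $\mathbf B$.

**Faithfulness.** In a DAG of finite-valued variables, for a.e. choice of tables, the conditional independences are exactly the d-separations [Meek, 1995].

## B Identifying a Causal Effect without Causal Knowledge

### B.1 The instrument rank

**Proof of Lemma 1.** Let $\mathbf Z$ instrumentalize $S$. For functions $\chi$ and $\psi$, define a linear functional on functions of $\mathbf X$ by
$$
\lambda_{\chi,\psi}(h)=E\big[\{\chi(S)-E[\chi(S)\mid\mathbf Z]\}\,\psi(\mathbf Z)\,h(\mathbf X)\big].
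$$
Clause (ii) of Definition 1 gives $E[g\mid S,\mathbf Z]=E[g\mid\mathbf Z]$ for every baseline $g$. So these functionals vanish on $\mathcal B_\theta$. It suffices to bound their generic rank on $1_m\mathcal T_\theta$ from below. Note that $S\notin\mathbf M$, since $\mathbf M\subseteq Pa(Y)$.

Let each covariate that is a spouse of $W$ copy its own independent uniform component of a latent parent of $W$. Let all other covariates be independent and uniform. This $\theta$ lies on the boundary of the parameter space, but $p_\theta$ is uniform, so all the rational functions involved are defined there. At this point $\mathcal T_\theta$ contains every function of the parents and spouses of $W$ in $\mathbf X$.

Let $\chi$ range over an orthonormal basis of the mean-zero functions of $S_1$, and $\psi$ over an orthonormal basis of the functions of $\mathbf Z'$. The matrix $\lambda_{\chi,\psi}(1_m\chi'\psi')$ is $P(\mathbf M=m)$ times the identity. This proves the second bound. For the first, take $\psi=1$ and use such a basis $\chi$ for each $S_i$, with its own conditioning set. Independence again makes the matrix a positive multiple of the identity. ∎

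### B.2 Representing the two spaces in observed data

**Proof of Lemma 2.** Delete $W$ and $Y$, and add a childless observed node $Y^*$ with parents $\mathbf A$ and $k$ values. Put it last in the topological order. Write a positive distribution of $(\mathbf X,Y^*)$ as $p(x)h_t(x)$, where $h_t(x)=P(Y^*=t\mid x)$.

Every kernel in the definition of the nested model has the form $Q$ or $Q\cdot\Lambda h_t$. Here $Q$ is a positive kernel and $\Lambda$ is a stochastic matrix. Both are rational in $p$, defined for positive $p$, and independent of $t$ and $k$. This follows by induction:

- Taking a district factor changes $Q$ and either keeps or drops the last conditional $\Lambda h_t$.
- Summing out $Y^*$ leaves $Q$.
- Summing out another node $V$ gives $(\sum_vQ)\cdot(\sum_vQ\Lambda h_t/\sum_vQ)$.

The kernel $Q\cdot\Lambda h_t$ is free of a variable for all $t$ exactly when $Q$ and all $\Lambda h_t$ are. The nested constraints therefore consist of constraints on $p$ alone and a linear system $\Gamma_{\mathbf A}(p)h_t=0$ for each $t$. Constants solve this system.

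By (E1), every $p_\theta$ satisfies the constraints on $p$. Also by (E1), $\Gamma_{\mathbf A}(p_\theta)$ annihilates $E[h(\mathbf A)\mid\mathbf X]$ whenever $0<h<1$. Linearity gives the asserted inclusion.

Let $\ell$ be the largest dimension of $L_\theta(\mathbf A)$ over all latent ranges. By Appendix A it is attained for a.e. $\theta$. Fix any $\theta$ and put $\kappa=\dim\ker\Gamma_{\mathbf A}(p_\theta)$. Let $\delta(k)$ be the common dimension of the two models.

The distributions in the nested model with margin $p_\theta$ form a set of dimension at least $(k-1)\kappa$. Every distribution in the marginal model is an $n_{\mathbf X}\times k$ matrix of rank at most $\ell$. Thus
$$
(k-1)\kappa\le\delta(k)\le\ell\,(n_{\mathbf X}+k)\qquad\text{for all }k.
$$
Letting $k\to\infty$ gives $\kappa\le\ell$. So the inclusion is an equality for a.e. $\theta$. ∎

The proof also shows that $\delta(k)/k\to\ell$, which gives a formula for later use. Call $\mathbf H$ a *witness* for $\mathbf B\subseteq\mathbf X$ if

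- $\mathbf H$ is connected and contains $Y^*$;
- every node of $\mathbf H$ has a directed path within $\mathbf H$, possibly of length zero, to $\mathbf B\cup\{Y^*\}$;
- $\mathbf B\subseteq\mathbf H\cup Pa(\mathbf H)$.

The set $\mathbf B\cup\{Y^*\}$ is parameterizing exactly when $\mathbf B$ has a witness. Reading off the coefficient of $k$ in (E2) gives, for a.e. $\theta$,
$$
\dim L_\theta(\mathbf A)=\sum_{\mathbf B\text{ has a witness}}\ \prod_{V\in\mathbf B}(n_V-1).\tag{3}
$$

### B.3 Determining the effect and the conditioning sets

Define
$$
\mathcal F(p,\pi)=\mathcal B(p)+\operatorname{span}\{1_m\pi_j: m\text{ a cell of }\mathbf M,\ j\le d\}.
$$
Fix covariate and latent tables for which Lemma 2 gives equalities. As the table of $W$ varies, $\pi$ ranges over an open subset of $\mathcal T(p)^d$, because $1,f_1,\dots,f_d$ are linearly independent. As the table of $Y$ then varies, $\mu$ ranges over an open subset of $\mathcal F(p,\pi)$. Both maps are restrictions of surjective affine maps, so null sets have null preimages.

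**Proof of Lemma 3.**

*Step 1: the closure determines $\mathcal T$ and $\mathcal F$.* The two structures have the same $\mathcal V_X$. The equations $\Gamma'_{Pa'(W)}(p)\pi_j=0$ hold for all parameters of $\sigma'$. After clearing denominators they hold on $\mathcal V(\sigma')$, and hence for all parameters of $\sigma$. So $\mathcal T(p)\subseteq\mathcal T'(p)$ on a Zariski dense set, and therefore generically. By symmetry the two spaces are generically equal.

Using a rational basis of this space, regard $(p,\pi)$ as a point of the irreducible variety $\mathcal V_X\times\mathbb R^{d\dim\mathcal T}$. Let $s$ be the generic dimension of $\mathcal F'$. Form the matrix whose columns are a rational basis of $\mathcal B'(p)$, the vectors $1_{m'}\pi_j$, and $\mu$. Its minors of order $s+1$ vanish for a.e. parameter of $\sigma'$, and hence for a.e. parameter of $\sigma$. So $\mu\in\mathcal F'(p,\pi)$ for a.e. parameter of $\sigma$. This gives $\mathcal F\subseteq\mathcal F'$ generically, and by symmetry $\mathcal F=\mathcal F'$ generically.

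*Step 2: $\mathcal F$ determines $\mathcal B$.* Fix a generic $p$ and omit it from the notation. By Lemma 2 and Appendix A, the spaces at $p$ have the ranks $\rho$ and $\rho'$ of Definition 4. Likewise, $\mathcal B$ and $\mathcal B'$ are closed under multiplication by functions of $\mathbf M$ and $\mathbf M'$, respectively.

The quotient $\mathcal F(\pi)/\mathcal B$ is therefore a direct sum over the cells $m$. Its $m$-th summand is spanned by the $d$ vectors $1_m\pi_j$, which range freely over the $\rho$-dimensional space $(1_m\mathcal T+\mathcal B)/\mathcal B$. There are two cases.

If $\rho\le d$, these vectors span that space for a.e. $\pi$. Then
$$
\mathcal F(\pi)=\mathcal B+\sum_m1_m\mathcal T\quad\text{for a.e. }\pi.\tag{4}
$$
If $\rho>d$, a fixed nonzero vector lies in their span only for a null set of $\pi$. Then
$$
\mathcal B=\{h:h\in\mathcal F(\pi)\text{ for a.e. }\pi\},\qquad \dim\mathcal F(\pi)/\mathcal B=d\,n_{\mathbf M}\ \text{ for a.e. }\pi.\tag{5}
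$$
In particular, $\mathcal F(\pi)$ is a.e. constant exactly when $\rho\le d$. The same holds for $\sigma'$. Since $\mathcal F=\mathcal F'$ and $\rho>d$, we obtain $\rho'>d$. Then (5) gives $\mathcal B=\mathcal B'$. This proves (a).

*Step 3: the modifiers agree.* Both $\mathcal B$ and $\mathcal F(\pi)$ are now closed under multiplication by functions of $\mathbf M$ and by functions of $\mathbf M'$. They are thus closed under multiplication by the indicators of the cells $e$ of $\mathbf M\cup\mathbf M'$. Hence $\mathcal F(\pi)=\mathcal B+\operatorname{span}\{1_e\pi_j\}$.

By the relabelling argument after Definition 4, the dimension of $(1_e\mathcal T+\mathcal B)/\mathcal B$ does not depend on $e$. So Step 2 applies to these cells. Since $\mathcal F(\pi)$ is not a.e. constant, the second case holds. This gives $d\,n_{\mathbf M\cup\mathbf M'}=d\,n_{\mathbf M}=d\,n_{\mathbf M'}$, and so $\mathbf M=\mathbf M'$.

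*Step 4: the effects agree.* For $\tilde p\in\mathcal V_X$ near a generic $p$, the space $\mathcal B(\tilde p)=\mathcal B'(\tilde p)$ has a rational basis. Consider any parameter of either structure whose reduced form $(\tilde p,\tilde\pi,\tilde\mu)$ is near $R$. The inclusion in Lemma 2 holds at every parameter, so its effect satisfies
$$
\tilde\mu-\sum_{m,j}\tilde\beta_j(m)1_m\tilde\pi_j\in\mathcal B(\tilde p).
$$
At $R$, the vectors $1_m\pi_j$ and the basis of $\mathcal B(p)$ are linearly independent by (5). Cramer's rule expresses $\tilde\beta$ as a rational function of the reduced form, with denominator nonzero at $R$. This proves (b). ∎

**Proof of Lemma 4.** For a function $h$, let $\tau(h)$ be the tuple with coordinates $\tau(h)_w=E[h1\{W=w\}\mid\mathbf X]$. It determines $E[h\mid\mathbf X,W]$. Let $\mathbf C\subseteq\mathbf X\cup\mathbf U$ contain a latent parent $U$ of $W$. We claim that, for a.e. $\theta$,
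$$
\{\tau(g):g\text{ a function of }\mathbf C\}=\Big\{t:\ t_w\in L_\theta(\mathbf C\cup Pa(W))\text{ for all }w,\ \sum_wt_w\in L_\theta(\mathbf C)\Big\}.\tag{6}
$$
The left side is contained in the right, since $\tau(g)_w=E[g\,P(w\mid Pa(W))\mid\mathbf X]$. By Appendix A, it suffices to find one model, with any latent ranges, in which the left side reaches the generic dimension of the right.

Start from generic covariate and latent tables. Let $\{\phi_i\}$ be a basis of the functions $\phi(w,Pa(W))$ with $\sum_w\phi=0$. Enlarge $U$ by an independent uniform index $I$ and an independent fair sign $\xi$, both ignored by the covariates. For a small $c>0$, let $W=w$ with probability $1/n_W+c\,\xi\,\phi_I(w,Pa(W))$.

For a function $g$ of the original $\mathbf C$, we have $\tau(g)_w=E[g\mid\mathbf X]/n_W$. Also, $\tau(\xi1\{I=i\}g)$ is a nonzero multiple of $(E[\phi_i(w,Pa(W))g\mid\mathbf X])_w$. Products of functions of $Pa(W)$ and of $\mathbf C$ span all functions of their union. So the tuples of the second kind span all tuples on the right of (6) with zero sum, and those of the first kind supply every permitted sum. This proves (6).

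(a) Let $t=\tau(h)$. Each $t_w$ lies in $L_\theta(\mathbf A_1\cup Pa(W))$, because $\mathbf M\subseteq\mathbf A_1$. By assumption, $\sum_wt_w=\sum_ib_i$ with $b_i\in L_\theta(\mathbf A_i)$. Fix a value $w_0$. For $i\ge2$, let $t^i$ have $b_i$ in coordinate $w_0$ and zero elsewhere. Put $t^1=t-\sum_{i\ge2}t^i$.

The coordinates of $t^1$ sum to $b_1$, and those other than $w_0$ lie in $L_\theta(\mathbf A_1\cup Pa(W))$. Hence the remaining coordinate does too. By (6), each $t^i$ equals $\tau(g_i)$ for some function $g_i$ of $\mathbf A_i$. Take $g=\sum_ig_i$.

(b) Apply (6) with $\mathbf C=\mathbf A$. For each $w$, use the tuple with $\tau(h)_w$ in coordinate $w$, its negative in one other coordinate, and zero elsewhere. This gives a function $g_w$ of $\mathbf A$ with $\tau(g_w)_w=\tau(h)_w$. Take $h'=\sum_w1\{W=w\}g_w$. ∎

**Proof of Theorem 1.**

*The sound rule and case 3.* Run Algorithm 1 on the exact reduced form $R$ with $\varepsilon=0$. Its choices can be made semialgebraically, so it is a Borel rule. There are finitely many structures. Hence, for a.e. parameter of $\sigma$,
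$$
R\in\mathcal V(\sigma')\ \Longrightarrow\ \mathcal V(\sigma)\subseteq\mathcal V(\sigma')\qquad\text{for all }\sigma'.\tag{7}
$$
The true structure is kept in Line 1, so the selected $\sigma'$ has dimension at most $\dim\mathcal V(\sigma)$. By (7) and irreducibility, $\mathcal V(\sigma')=\mathcal V(\sigma)$.

If $\rho(\sigma)>d$, Lemma 3 shows that the algorithm returns the true effect. If $\rho(\sigma)\le d$, Lemma 3 with the roles exchanged gives $\rho(\sigma')\le d$, and the algorithm abstains.

*Outcome tables.* For the other cases, choose a function $\nu_0$ on the range of $Y$ with $\sum_y\nu_0(y)=0$ and $\sum_yy\nu_0(y)=1$. Let $\nu_1,\nu_2,\dots$ be a basis, possibly empty, of the functions for which both sums vanish. The affine space of outcome tables of a structure consists of
$$
P(y\mid Pa(Y))=1/n_Y+\sum_{l\ge0}h_l\,\nu_l(y),\tag{8}
$$
where $h_0$ has the form (1) and the other $h_l$ are arbitrary functions of $Pa(Y)$. For fixed $\theta$, the observed distribution is an affine function of this table. It depends on the table only through the functions $E[h_l\mid\mathbf X,W]$.

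*Case 1.* If $\rho<d$, then for a.e. $\theta$ there are constants $c_j$, not all zero, with $\sum_jc_j1_m\pi_j\in\mathcal B_\theta$. Apply Lemma 4(a) to $h=1_m\sum_jc_jf_j(W)$ to obtain a baseline $g$. Adding a nonzero multiple of $h-g$ to $h_0$ changes the effect but not the observed distribution.

A rule is therefore correct at no more than one point on each line of outcome tables in this direction. By Fubini's theorem, it is correct only on a null set.

*Case 2.* If $\rho=d$, the vectors $1_m\pi_j$ are a.e. linearly independent modulo $\mathcal B(p)$. So (2) determines $\beta$ when $\sigma$ is known.

Now form $\sigma^+$ by adding the baseline term $g_0(\mathbf M\cup Pa(W))$, with the corresponding edges into $Y$. This structure is confounded and has the same tables $\theta$. It has rank zero, since $L_\theta(\mathbf M\cup Pa(W))=\sum_m1_m\mathcal T_\theta$. By case 1, every sound rule abstains for a.e. parameter of $\sigma^+$.

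Every outcome table of $\sigma$ is one of $\sigma^+$. We claim that for a.e. $\theta$ the two affine spaces (8) have the same observed image. For $l\ge1$, this is Lemma 4(b). For $l=0$, take any $g_0$. By (4), there are functions $c_j(\mathbf M)$ such that $h=g_0-\sum_jc_jf_j(W)$ satisfies $E[h\mid\mathbf X]\in\mathcal B_\theta$. Lemma 4(a) gives a baseline $g$ of $\sigma$ with
$$
E[g_0\mid\mathbf X,W]=E\Big[\sum_jc_jf_j(W)+g\ \Big|\ \mathbf X,W\Big].
$$
This proves the claim.

Fix a sound rule and a $\theta$ outside the exceptional null sets. The positive tables of $\sigma^+$ map onto an open subset of the common image. Let $\mathcal N$ be the part of this subset on which the rule does not abstain. Its preimage among the positive tables of $\sigma^+$ is null. Each fibre over $\mathcal N$ meets those tables in a nonempty relatively open set, so Fubini's theorem shows that $\mathcal N$ is null.

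The affine map for $\sigma$ is onto the same image. Hence the preimage of $\mathcal N$ among the tables of $\sigma$ is also null. The rule thus abstains for a.e. parameter of $\sigma$. ∎

**Proof of Corollary 1.** Fix $S$ and $\mathbf Z$. Call a function $h$ of $\mathbf X$ *flat* if $E[h\mid S,\mathbf Z]=E[h\mid\mathbf Z]$. Attach a binary childless node with parents $\mathbf A$. If it is d-separated from $S$ given $\mathbf Z$, every function in $L_\theta(\mathbf A)$ is flat. Otherwise, by faithfulness, for a.e. $\theta$ some function in $L_\theta(\mathbf A)$ is not flat.

An open path from $S$ to $Y$ in $\mathcal G_{\underline W}$ avoids the childless node $W$ and enters $Y$ from some $\mathbf A_i$. So clause (ii) of Definition 1 holds exactly when all of $\mathcal B(p)$ is flat for generic $p$. Similarly, clause (i) holds exactly when $\mathcal T(p)$ generically contains a function that is not flat. The two structures have the same spaces for generic $p$, by the proof of Lemma 3. The last assertion follows from (7). ∎

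### B.4 When complete knowledge is redundant

**Proof of Lemma 5.** Write $\mathbf A=\mathbf A_1$. Let $\mathcal G_0$ be $\mathcal G$ with $W$ deleted, so that $Pa(Y)=\mathbf A$. Let $\mathcal G_1$ be $\mathcal G_0$ with the parents of $Y$ enlarged to $\mathbf A\cup Pa(W)$. We use the witnesses of (3), with $Y$ in the role of $Y^*$.

In $\mathcal G_0$, let $\mathbf K$ be the union of all witnesses for $\emptyset$. It is itself such a witness. Put $\mathbf P=(\mathbf K\cup Pa(\mathbf K))\cap\mathbf X$. Let $\mathbf N$ be the set of covariates $V$ that belong to some witness $\mathbf H_V$ for $\{V\}$.

A *route* starts at $W$ and moves through covariates of $\mathcal G$. Each move goes either to a parent outside $\mathbf P$ or to a spouse outside $\mathbf N$. Let $\mathbf E$ consist of $W$ and all nodes reached by routes. By construction, a covariate outside $\mathbf E$ lies in $\mathbf P$ if it is a parent of a node of $\mathbf E$, and in $\mathbf N$ if it is a spouse of a node of $\mathbf E$.

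*Case A: every covariate in $\mathbf E$ belongs to $\mathbf P\cup\mathbf N$.* Let $\mathbf H$ be a witness for $\mathbf B$ in $\mathcal G_1$. Put
$$
\mathbf H'=(\mathbf H\setminus\mathbf E)\ \cup\ \mathbf K\ \cup\bigcup_{V\in\mathbf N\cap((\mathbf H\setminus\mathbf E)\cup\mathbf B)}\mathbf H_V .
$$
We check the three conditions for $\mathbf H'$ to be a witness for $\mathbf B$ in $\mathcal G_0$.

- From a node of $\mathbf H\setminus\mathbf E$, follow a chain of spouses in $\mathbf H$ to $Y$. If it enters $\mathbf E$ or uses an edge absent from $\mathcal G_0$, let $V$ be the node just before this first happens. Then $V$ is a spouse of a node of $\mathbf E$, so $V\in\mathbf N$, and $\mathbf H_V$ connects it to $Y$. Hence $\mathbf H'$ is connected.
- From a node of $\mathbf H\setminus\mathbf E$, follow a directed path in $\mathbf H$ to $\mathbf B\cup\{Y\}$. If it enters $\mathbf E$ or uses a new edge, the node just before this first happens lies in $\mathbf P$. It therefore reaches $Y$ through $\mathbf K$. Nodes of $\mathbf K$ reach $Y$, and nodes of $\mathbf H_V$ reach $Y$ or $V$. So all nodes of $\mathbf H'$ have the required paths.
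- Members of $\mathbf B$ in $\mathbf P\cup\mathbf N$ lie in $\mathbf H'\cup Pa(\mathbf H')$. Any other member is neither in $\mathbf E$ nor a parent of a node of $\mathbf E$. So it lies in $\mathbf H\setminus\mathbf E$ or is a parent of that set in $\mathcal G_0$.

By (3), for a.e. $\theta$ the dimension of $L_\theta(\mathbf A\cup Pa(W))$ is at most that of its subspace $L_\theta(\mathbf A)=\mathcal B_\theta$. The two spaces are equal, and the first contains $1_m\mathcal T_\theta$. Hence $\rho=0$.

*Case B: a route reaches a covariate outside $\mathbf P\cup\mathbf N$.* Take a shortest such route $W=V_0,V_1,\dots,V_l=S$. We construct a linear map that vanishes on $\mathcal B_\theta$ and has generic rank at least $k-1$ on $1_m\mathcal T_\theta$.

*Step 1: pruning.* In $\mathcal G_0$, start with $\mathbf D_0=\mathbf X\cup\{Y\}$. Let $\mathbf C_i$ be the nodes of $\mathbf D_i$ with a directed path within $\mathbf D_i$ to $\{S,Y\}\cap\mathbf D_i$. Let $\mathbf D_{i+1}$ be the district of $Y$ in $\mathbf C_i$. Call the nodes of $\mathbf D_i\setminus\mathbf C_i$ *averaged* and those of $\mathbf C_i\setminus\mathbf D_{i+1}$ *fixed*.

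No node of $\mathbf K$ is ever removed. The final set cannot contain $S$, since $S\notin\mathbf N$. It is therefore a witness for $\emptyset$ and equals $\mathbf K$. Neither $S$ nor any node of $\mathbf P$ is averaged.

Every $V\in\mathbf N\setminus\mathbf P$ is averaged. Indeed, the first removal from the connected set $\mathbf H_V$ cannot be a fixing. It thus occurs when passing from some $\mathbf D_i\supseteq\mathbf H_V$ to $\mathbf C_i$. If $V$ were in $\mathbf C_i$, all of $\mathbf H_V$ would be too.

*Step 2: the linear map.* For a set $\mathbf D$, define
$$
Q[\mathbf D](x)=\sum_uP(u)\prod_{V\in\mathbf D\setminus\{Y\}}P(x_V\mid Pa(V)).
$$
Define $Q^g[\mathbf D]$ in the same way, with the extra factor $g(\mathbf A)$ inside the sum. Put $b[\mathbf D]=Q^g[\mathbf D]/Q[\mathbf D]$, so that $b[\mathbf D_0]=E[g\mid\mathbf X]$. Let
$$
\Pi_ih=\sum_{x_{\mathbf D_i\setminus\mathbf C_i}}\frac{Q[\mathbf D_i]}{Q[\mathbf C_i]}\,h .
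$$
The nodes of $\mathbf D_i\setminus\mathbf C_i$ have no children in $\mathbf C_i$. Summing them out in reverse topological order shows that the weights sum to one and that $\Pi_ib[\mathbf D_i]=b[\mathbf C_i]$. Distinct districts share no latent parent, so a common factor cancels and $b[\mathbf C_i]=b[\mathbf D_{i+1}]$.

The composition $\Pi$ of these operators therefore sends $E[g\mid\mathbf X]$ to $b[\mathbf K]$. This function depends only on $\mathbf P$, and so not on $S$.

Since $\mathbf M\subseteq\mathbf P$, we can extend the cell $m$ to a value $z$ of all covariates other than $S$ that are never averaged. Let $\lambda(h)$ be the function $s\mapsto(\Pi h)(s,z)$, modulo constants. Then $\lambda$ is rational in $\theta$, vanishes on $\mathcal B_\theta$, and satisfies $\lambda(1_mh)=\lambda(h)$. It remains to find one $\theta$ at which $\lambda$ has rank at least $k-1$ on $\mathcal T_\theta$.

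*Step 3: the shape of the route.* By minimality, the interior nodes lie in $\mathbf P\cup\mathbf N$. Those entered as parents are in $\mathbf N\setminus\mathbf P$ and are averaged. Those entered as spouses are in $\mathbf P\setminus\mathbf N$ and are fixed, since $\mathbf K\cap\mathbf X\subseteq\mathbf N$. The node $S$ is fixed.

Choose a latent variable for each spouse move. These are distinct, because a repeated one would give a shorter route.

Removal times do not decrease along $V_1,V_2,\dots$, except possibly at a last move to a parent $S$. To see this, suppose that $V_j\to V_{j-1}$ and $V_j\in\mathbf D_i\setminus\mathbf C_i$. Then $V_{j-1}\notin\mathbf C_i$. Similarly, if $V_j\leftrightarrow V_{j-1}$ and $V_j\in\mathbf C_i\setminus\mathbf D_{i+1}$, then $V_{j-1}\notin\mathbf D_{i+1}$.

Cut the route at its parent moves. If $S$ is left on its own, set it aside. Call the remaining pieces $\mathbf J_0,\dots,\mathbf J_c$. Their first nodes are $T_0=W$ and the averaged route nodes $T_1,\dots,T_c$. Put $T_{c+1}=S$.

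*Step 4: a model on the route.* Let each covariate off the route be uniform and independent of its parents. Let each route node depend only on its observed or latent parents along the route. If $S$ has none, let it be uniform. The space $\mathcal T_\theta$ does not depend on the range of $W$, so in this step we give $W$ exactly $k$ values.

Let $\kappa_t$ be $Q[\mathbf J_t]$ normalized to sum to one over $T_t$. With the interior fixed nodes held at $z$, it is a stochastic matrix $\kappa_t(T_t\mid T_{t+1})$. The functions $h_w=P(W=w\mid\mathbf X)$ belong to $\mathcal T_\theta$ and are given by $\kappa_0$.

If $\Pi_i$ averages no route node, its weights are constant. Otherwise, by Step 3, it averages nodes $T_a,\dots,T_b$ that are consecutive on the route. All earlier route covariates have already been removed. All later ones remain, except possibly an $S$ that was set aside.

Thus $Q[\mathbf D_i]$ is a constant times $\prod_{t\ge a}Q[\mathbf J_t]$, and $\mathbf J_a,\dots,\mathbf J_{b-1}$ are single nodes. The weight of $\Pi_i$ is then $\kappa_a\cdots\kappa_b$ times a uniform weight on nodes off the route. Consequently the matrix $(\Pi h_w)(s,z)$, indexed by $w$ and $s$, is the product $\kappa_0\kappa_1\cdots\kappa_c$.

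Label $k$ values of each $T_t$ and of each route latent variable by $1,\dots,k$. Choose positive tables approaching the following limit.

- The route latent variables are uniform on these labels.
- Each $T_t$ with $t\le c$ copies its one route parent, and so does $S$ if it has one.
- Each interior fixed node takes its value in $z$ exactly when its two route parents have the same label.

In the limit, the conditioning event in $\kappa_t(\cdot\mid j)$ has positive probability for $j\le k$ and forces $T_t=j$. The leading $k\times k$ block of the product therefore tends to the identity. At a nearby positive $\theta$ it has rank $k$, so $\lambda$ has rank at least $k-1$ on $\mathcal T_\theta$. This rank bound then holds for a.e. $\theta$, which gives $\rho\ge k-1$. ∎

**Proof of Theorem 2.** Lemma 5 with $k=d+2$ gives $\rho=0$ or $\rho>d$. Cases 1 and 3 of Theorem 1 give the equivalence.

Now suppose that $n_S=d+1$. Take a graph with no edges or latent parents among the covariates, $Pa(W)=\{S,U\}$, $\mathbf M=\mathbf X\setminus\{S\}$ and $\mathbf A_1=\mathbf M\cup\{U\}$. Then $\mathcal T_\theta$ consists of the functions of $S$, and $\mathcal B_\theta$ of the functions of $\mathbf M$. Hence $\rho=d$, and case 2 of Theorem 1 applies. ∎

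### B.5 The proposed estimator

**Proof of Theorem 3.** Fix a parameter outside the null sets in (7) and Lemma 3. Since $p$ is positive, $\|\hat R-R\|=O_P(N^{-1/2})=o_P(\varepsilon)$.

There are finitely many structures. So, with probability tending to one, Line 1 keeps exactly those whose reduced forms have $R$ in their Euclidean closure. They include $\sigma$, and each satisfies $R\in\mathcal V(\sigma')$. By (7) and irreducibility, the selected structure has $\mathcal V(\sigma')=\mathcal V(\sigma)$. Lemma 3 and Corollary 1 give the claims about abstention, modifiers, IVs and conditioning sets.

Suppose that $\rho>d$. The reduced form $\tilde R$ chosen in Line 4 satisfies $\|\tilde R-\hat R\|\le\|R-\hat R\|+\varepsilon^2$. Hence $\|\tilde R-R\|=O_P(N^{-1/2})$. The Lipschitz function of Lemma 3(b) sends $\tilde R$ to $\hat\beta$ and $R$ to $\beta$, which gives the stated rate. ∎
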